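# Beyond Fixing Failures: Retraining on Every Error Can Take Exponentially Long to Learn Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to improve a learned system is to find inputs on which it fails, add them to the training set, and retrain. György, Lattimore, Lazić and Szepesvári (2025) raised the possibility that this loop achieves exact learning by gradually assembling a teaching set. We show that in their model, linear classification on $\{0,1\}^d$, it can take exponentially long however the failures are chosen. For an explicit halfspace and a starting set of $O(d)$ examples, each of $2^{\Omega(d)}$ successive models is wrong on exactly one input, and fixing that input breaks exactly one other. Yet $O(d)$ further examples would teach the target at once. The same instance works for every $\ell_p$ regularizer and transfers to two-layer ReLU networks with weight decay. We also prove that no fixed preference among linear models guarantees polynomially many rounds, and that deciding whether the loop will ever break a given input is EXP-complete.

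## 1 Introduction

*Exact learning*, the requirement that a model be correct on every input, is the natural goal when the task is to apply a rule. György et al. (2025) argue that reliable reasoning requires it. They show that random examples are a poor route to it: even a halfspace on the Boolean cube may need exponentially many. Well-chosen examples do much better, since at most $2d+2$ of them teach any halfspace to the maximum-margin classifier.

Practice lies between these extremes. Developers look for errors, add them to the data, and train again. We call this loop *patching*. The first objection that György et al. consider to their own position is that such a loop may be enough, because it may climb to a teaching set. They leave this possibility open.

There are reasons to expect success. Patching discards no data, an improved evaluator can find arbitrarily rare errors, and specially designed learners identify any halfspace from $O(d^2\log d)$ counterexamples (Maass and Turán, 1994). The classical slow examples for related optimization methods defeat one particular selection rule (Klee and Minty, 1972; Nesterov, 2004, §3.3.2; De Loera et al., 2018). They leave open that a different choice of errors, or all errors at once, would work. Our main result excludes this.

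> **An evaluator that finds every error, combined with a learner that fits every example, can need exponentially many rounds to reach exactness, even when a teaching set of linear size exists.**

Section 2 defines the model and Section 3 states the results. Section 4 describes ways around them, Section 5 discusses their limits, and Section 6 concludes. The proofs are in the appendix.

## 2 From teaching sets to patching

The inputs are $x\in\{0,1\}^d$ and the labels are $\pm1$. A *model* $\theta=(w,b)$ has score $f_\theta(x)=\langle w,x\rangle+b$ and predicts its sign. The target $h$ is a halfspace, and a *dataset* is a set of inputs labeled by $h$. The *margin* of $\theta$ on $x$ is $h(x)f_\theta(x)$. A model *fits* a dataset if its margin is at least $1$ on every example. A *failure* is a misclassified input.

The learner with regularizer $R$ returns a minimizer of $R$ among the models that fit the data. We call $R$, and the learner, *monotone* if
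$$
R(\theta)<R(\theta')\quad\text{whenever }|\theta|\le|\theta'|\text{ coordinatewise and }\|\theta\|_\infty<\|w'\|_\infty .
$$
This includes $\|w\|_p$ and $\|\theta\|_p$ for all $0<p\le\infty$. The case $p=2$ is the maximum-margin classifier, which is the limit direction of gradient descent on the cross-entropy loss (Soudry et al., 2018). Other norms arise from other optimizers (Gunasekar et al., 2018).

A *teaching set* is a dataset on which the learner's output has no failures.

**Patching.** Start from a dataset $D_0$. In each round, train on the current dataset and add a nonempty set of failures of the resulting model, with their correct labels. Stop when there are no failures. The *evaluator* that selects the failures may know both the target and the learner, and has unlimited computing power.

## 3 Patching can fail for exponentially long

**Theorem 3.1 (One error at a time).** *There is a constant $c>0$ such that for every large $d$ there are a halfspace $h$ on $\{0,1\}^d$, a dataset $D_0$ of size $O(d)$, and distinct inputs $z_1,\dots,z_N\notin D_0$, with $2^{cd}\le N\le2^{d/100}$, for which every monotone learner satisfies the following.*

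*(a) Suppose that $D\supseteq D_0$ and $D\cap\{z_1,\dots,z_N\}=\{z_1,\dots,z_t\}$. Then the learner's output on $D$ is unique. If $t<N$, it fails on $z_{t+1}$ and on no other input. If $t=N$, it is exact.*

*(b) The set $D_0$ together with $O(d)$ of the inputs $z_i$ is a teaching set.*

Every evaluator therefore needs exactly $N$ rounds from $D_0$. Reporting a random failure, the worst failure, the most instructive failure or all failures gives the same run. The bound is optimal up to the constant $c$, since no run has more than $2^d$ rounds.

Before the end, accuracy under the uniform distribution stays at $1-2^{-d}$. Each error after the first is a regression, as the previous model classified that input correctly. Random data does not help either. If $2^{d/2}$ uniformly random examples are added along the way, the run is unchanged with probability at least $1-2^{-0.49d}$.

The proof uses the gap between classifying an input correctly and fitting it. The weights of the trained model encode a binary counter with $\Theta(d)$ bits. For each zero bit there is an example that would set it immediately. That example has margin $1/3$, so it is not a failure, and it becomes one only after all less significant bits have been set. The main work is to realize this counter on the whole cube without creating any other failure.

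**A hidden layer does not remove the problem.** Consider networks $f(z)=\sum_j a_j\langle\omega_j,z\rangle_+$ of any fixed width at least two. The *weight-decay learner* returns a global minimizer of $\sum_j(a_j^2+\|\omega_j\|_2^2)$ among the networks that fit the data.

**Theorem 3.2 (ReLU networks).** *Embed the cube in $\mathbb R^{d+2}$ by $x\mapsto(0,5/4,x)$. Add the two inputs $\varepsilon(\pm4/5,3/5,0)$, with labels $\pm1$, to the domain and to $D_0$. For all sufficiently small $\varepsilon>0$, the conclusions of Theorem 3.1 hold for the weight-decay learner, whose output is unique as a function.*

**No fixed preference is safe.** One might look for a better regularizer outside the monotone class. Say that a learner has a *fixed preference* if there is a total order on models such that it always returns the first model that fits the data. This covers any regularizer whose minima are attained, with ties broken by a fixed order. No convexity, continuity or symmetry is assumed.

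**Theorem 3.3 (Every fixed preference is slow on some target).** *For every learner on $\{0,1\}^d$ with a fixed preference, there are a halfspace, a starting set of size $O(d)$, and a choice of one failure per round for which patching lasts $2^{\Omega(\sqrt d)}$ rounds.*

**Regressions are hard to forecast.** A developer who knows the target might try to predict which inputs will break, without running the loop.

**Theorem 3.4 (Forecasting is EXP-complete).** *Consider patching the learner with $R(\theta)=\|\theta\|_2$, adding all failures in each round. Given integer weights for the target, a list $D_0$ and an input $z$, deciding whether $z$ is ever a failure is EXP-complete. Hardness holds for instances in which every model has at most one failure.*

By the time hierarchy theorem, this problem has no polynomial-time algorithm. In the proof, the growing training set serves as the memory of an exponentially long computation.

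## 4 Beyond patching

Two known methods avoid these lower bounds.

**Changing the evaluation.** Suppose the evaluator reports all inputs of margin less than $1$, including correctly classified ones. Then the learner with $R=\|\theta\|_2$ is exact after at most $d+1$ rounds, by an argument of Clarkson (1995). Indeed, the solution for the whole cube is determined by at most $d+1$ examples, and every other output of the learner fails to fit one of them. Along the run of Theorem 3.1, each model has only $O(d)$ inputs of margin less than $1$. Reporting near misses can therefore be exponentially more useful than reporting errors.

**Changing learners.** The algorithms of Maass and Turán (1994) return a central point of a region containing the consistent models. Theorem 3.3 shows that their polynomial guarantee cannot be obtained by ranking linear models in advance, however the ranking is designed.

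## 5 Alternative views

**The target is contrived.** The results are worst-case statements about exact minimizers, and we make no claim about typical targets or transformers. They do rule out any general polynomial guarantee based only on realizability, a small teaching set, and perfect evaluation and optimization. Our targets have exponentially large weights. For the Euclidean learner this is necessary, because of the usual margin bound on mistakes (Li and Long, 2002).

**The starting set is chosen adversarially.** A theorem about all evaluators needs a starting set. With an unpenalized bias, the maximum-margin learner is constant until it has seen both classes. Adding all failures to an empty dataset then collects the entire cube in two rounds. Theorem 3.1 allows any starting set between $D_0$ and the complement of $\{z_1,\dots,z_N\}$. It does not settle the case of an empty start with one random failure per round.

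**Other learners may do better.** Theorem 3.3 concerns linear models and adversarially selected failures. We do not know whether its exponent can be improved from $\sqrt d$ to $d$. Theorem 3.2 covers one hidden layer only.

## 6 Conclusion

Accumulating failures can be exponentially slower than teaching, even for linear classifiers. A better search for errors cannot close the gap, because the examples that would teach the rule may be ones the model already classifies correctly. Guarantees of exact learning by repeated retraining therefore require further assumptions, richer feedback, or a different learner.

## A Further Related Works

Patching with one failure per round is learning from equivalence queries (Angluin, 1988) with a prescribed learner. Angluin and Dohrn (2017) and Braverman et al. (2026) design learners that need few rounds when counterexamples are random or, more generally, chosen symmetrically. Theorem 3.1 shows that no assumption on the choice of counterexamples gives such a guarantee for norm-minimizing learners from arbitrary starting data.

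The exponential lower bounds for perceptron-type rules (Maass and Turán, 1994) rely on the restricted form of each update. They do not apply to retraining, which can change the weights arbitrarily in one round. Among other works on exactness, Back de Luca and Fountoulakis (2026) show that certificates can be exponentially large, and Papazov et al. (2026) recover exact controllers from execution traces.

Several ingredients below are classical. Linear forms that measure Hamming distance appear in Balas and Jeroslow (1972), and rapidly increasing weights are standard in subset-sum reductions. Making an optimization algorithm run a counter and evaluate circuits follows work on the simplex method (Klee and Minty, 1972; Fearnley and Savani, 2015). Theorem 3.2 uses the standard duality for two-layer networks (see Chizat and Bach, 2020). The volume argument for Theorem 3.3 was suggested by the exponential average degree of Gabriel graphs (Devroye, 1988).

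## B Proofs

### B.1 Embedding a system of tests in the cube

Fix ordered variables $\xi_1,\dots,\xi_m$. A *test* is an affine form with coefficients in $\{-1,0,1\}$ and an integer constant term of absolute value at most $3$. A *family* consists of the tests
$$
g_p=g_0+\sum_{l\in O}p_l\xi_l,\qquad p\in\{0,1\}^O,
$$
where $g_0$ contains no variable indexed by $O$. A single test is a family with $O=\emptyset$. A *system* is a list of $r$ families. Tests from different families are regarded as different.

A point $\xi\in\mathbb Z^m$ is *admissible* if $\|\xi\|_\infty\le3$ and $g(\xi)\ge-3$ for every test. A set $\mathcal T$ of tests *pins* an admissible $\xi$ if its tests are nonnegative at $\xi$ and every variable has a *certificate*. A certificate for $\xi_k$ is a sum of at most three tests of $\mathcal T$, each vanishing at $\xi$, in which $\xi_k$ has a positive coefficient and all later variables have coefficient zero.

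**Lemma B.1.** *There is a constant $C_0$ such that, for every system and every $d\ge C_0(m+r)$, there are a labeled set $E\subset\{0,1\}^d$ of size $O(d)$, distinct inputs $z_g\notin E$ with label $-1$, one for each test, and a model $\theta(\xi)$ for each admissible $\xi$, with the following properties.*

*(i) The margin of $\theta(\xi)$ on $z_g$ is $1+\frac23g(\xi)$.*

*(ii) On every other input, the score of $\theta(\xi)$ has absolute value at least $1$ and a sign independent of $\xi$. On $E$ this sign is the label.*

*(iii) If $\mathcal T$ pins $\xi$, then every $\theta\ne\theta(\xi)$ that fits $E\cup\{z_g:g\in\mathcal T\}$ satisfies $|\theta|\ge|\theta(\xi)|$ coordinatewise and $\|w\|_\infty>\|\theta(\xi)\|_\infty$.*

*The set $E$, each $z_g$ and each $\theta(\xi)$ are computable in polynomial time.*

*Proof.* The values attached to an admissible $\xi$ are called *nominal*.

**Step 1: Removing constant terms.** Use $m+7$ ordered variables $v=(u,a_1,\dots,a_6,\zeta_1,\dots,\zeta_m)$, with nominal values $u=4$, $a_i=2/3$ and $\zeta=\frac23\xi$. The *auxiliary inequalities* are
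$$
u\ge4,\qquad a_1+\dots+a_6\ge4,\qquad u\pm(a_1-a_i)\ge4\quad(2\le i\le6).
$$
They are nominally tight. To a test $g=\ell(\xi)+\gamma$, with $\ell$ linear, associate the *test inequality*
$$
u+\ell(\zeta)+\operatorname{sgn}(\gamma)(a_1+\dots+a_{|\gamma|})\ge4 .
$$
Its left side is nominally $4+\frac23g(\xi)$, which lies in $[2,2m+6]$.

**Step 2: The core.** We introduce ordered *items* with weights $c_i$, and write $c(S)$ for the total weight of a set $S$. The *core* consists of $L=m+2$ single items, followed by a *cell* of four items for each coordinate $v_k$. A *block* is a single item or a cell. We identify
$$
v_k=c_{k1}+c_{k4}-c_{k2}-c_{k3}.
$$
Every core item $i$ other than the fourth item of a cell has a *growth inequality*
$$
c_i-2c(\text{items before }i)\ge4 .
$$
The nominal weights make these tight and give $v$ its nominal value. Put $T_k=4+2c(\text{items before cell }k)$. Nominally $T_k\ge4\cdot3^L$, and cell $k$ has weights $(T_k,3T_k,9T_k,11T_k+v_k)$.

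The subset sums of $(1,3,9,11)$ are distinct except for $1+11=3+9$. The items before cell $k$ weigh $T_k/2-2$ in total, and $|v_k|\le4$. This gives the following fact about nominal weights.

**(S)** Let $K\ne K'$ be subsets of the core, and consider the last block in which they differ. Suppose it is not a cell in which one set has $\{1,4\}$ and the other $\{2,3\}$. Then $c(K)-c(K')$ has a sign independent of $\xi$ and absolute value at least $4$. If that block is a cell, the absolute value is at least $2\cdot3^L-2\ge2m+4$.

List the growth inequalities, the auxiliary inequalities and the $r$ families of test inequalities, beginning with $c_1\ge4$. The list has $O(m+r)$ entries. Write each entry as
$$
\varphi_p:=c(J_p)+c(I_1)-c(I_2)-c(I_3)\ge4. \tag{1}
$$
For the growth inequality of item $i$, take $J_p=\{i\}$, $I_1=\emptyset$ and $I_2=I_3=\{\text{items before }i\}$. For the other entries, the sets contain no single items and meet cell $k$ as follows.

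| Coefficient of $v_k$ | $J_p$ | $I_1$ | $I_2$ | $I_3$ |
|---|---|---|---|---|
| $0$ | $\emptyset$ | $\emptyset$ | $\emptyset$ | $\emptyset$ |
| $+1$ | $\{4\}$ | $\{1\}$ | $\{2\}$ | $\{3\}$ |
| $-1$ | $\{3\}$ | $\{2\}$ | $\{4\}$ | $\{1\}$ |
| a bit of $p$ | $\{1,4\}$ if the bit is $1$, otherwise $\{2,3\}$ | $\emptyset$ | $\{2\}$ | $\{3\}$ |

In every case $c(I_2)\ge c(I_1)$ nominally. None of $I_1,I_2,I_3$ meets a cell in exactly $\{1,4\}$ or $\{2,3\}$.

**Step 3: Coordinates and examples.** For the $j$-th entry of the list, append two more items $\tau_j,\tau_j'$, called *twins*. We use the same symbols for their weights. The entry has three *comparisons* $(A,B)$:

1. $A=\{\tau_j\}$ and $B=\{\text{all items before }\tau_j\}$.
2. $A=\{\tau_j'\}\cup I_1$ and $B=\{\tau_j\}\cup I_2$.
3. $A=\{\tau_j\}\cup J_p$, with one such set for each $p$, and $B=\{\tau_j'\}\cup I_3$.

The nominal twin weights are defined by $c(A)=c(B)+2$ in the first two comparisons. If $C$ is the weight of the core, then nominally $\tau_j'\ge\tau_j\ge C+2$. Number the comparisons $e=1,2,\dots$ in order, and let $W$ be the weight of all items.

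The cube has one coordinate for each item and one *selector* coordinate for each comparison. The remaining coordinates are *vetoes*, and we choose $C_0$ so that there is at least one. Any model can be parametrized so that an input with item set $S$ has score
$$
\sum_{\text{selectors }e\text{ on}}P_e-\beta-c(S)-\sum_{\text{vetoes }i\text{ on}}V_i .
$$
Let $[e,S]$ be the input in which only selector $e$ and the items $S$ are on. The inputs $z_g$ are the inputs $[e,A]$ for the third comparisons of the test inequalities. The set $E$ consists of:

- all other inputs $[e,A]$, labeled $-1$, and all inputs $[e,B_e]$, labeled $+1$;
- the input $x^\circ$ consisting of selectors $1,2$ and all items, labeled $+1$;
- for each veto, the input consisting of that veto and all selectors, labeled $-1$.

The model $\theta(\xi)$ has the nominal item weights and
$$
\beta=W-\tau_1-\tau_1'+3,\qquad P_e=\beta+c(B_e)+1,\qquad V_i=\sum_eP_e-\beta+1. \tag{2}
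$$
All these numbers are positive. For the first entry $I_1=I_2=I_3=\emptyset$. Hence $P_1=\beta+\tau_1-1$ and $P_2=\beta+\tau_1'-1$ are the two smallest selector weights, and $x^\circ$ has score $1$. The veto weights are the largest entries of $|\theta(\xi)|$. Everything is computable in polynomial time.

**Step 4: Proof of (i) and (ii).** An input with a veto, or with no selector, has score at most $-1$. An input with no veto and at least two selectors scores at least as much as $x^\circ$. There remain the inputs $[e,S]$, whose score is $c(B_e)+1-c(S)$. Let $e$ belong to entry $j$.

For the first comparison, the score is at least $1$ if $S\subseteq B_e$. Otherwise $S$ contains an item of weight at least $\tau_j=c(B_e)+2$, and the score is at most $-1$.

For the second and third comparisons, $c(B_e)$ equals, respectively,
$$
\tau_j+c(I_2)\qquad\text{and}\qquad\tau_j'+c(I_3)=\tau_j+c(J_p)+2-\varphi_p .
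$$
Since $\varphi_p\ge2$, both lie in $[\tau_j,\tau_j+C]$. If $S$ contains only items before $\tau_j$, the score is at least $1$. If $S$ contains a twin of a later entry, or a twin of entry $j$ together with any other twin, then $c(S)\ge\tau_j+C+2$ and the score is at most $-1$.

Otherwise $S$ consists of one twin of entry $j$ and a subset $K$ of the core. The scores are then as follows.

| | $S=\{\tau_j\}\cup K$ | $S=\{\tau_j'\}\cup K$ |
|---|---|---|
| Second comparison | $1+c(I_2)-c(K)$ | $-1+c(I_1)-c(K)$ |
| Third comparison | $3-\varphi_p+c(J_p)-c(K)$, for any $p$ | $1+c(I_3)-c(K)$ |

Fact (S) settles the three cases involving $I_1,I_2,I_3$. In the remaining case, choose $p$ so that $J_p$ agrees with $K$ on every $p$-dependent cell in which $K$ has $\{1,4\}$ or $\{2,3\}$.

If $K=J_p$, the score is $3-\varphi_p$. This proves (i) for test inequalities and gives score $-1$ for the other entries.

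If $K\ne J_p$, then (S) applies. The term $c(J_p)-c(K)$ exceeds $3-\varphi_p$ in absolute value by at least $1$ when the last differing block is a cell, and also when $\varphi_p$ is identically $4$. Otherwise the entry is a family of test inequalities and the last differing block is a single item. As $J_p$ has no single items, $c(K)-c(J_p)\ge4$, and the score is at most $-3$. This proves (ii).

**Step 5: Proof of (iii).** Let $\theta$ fit the stated data, and let $\Delta$ denote the excess of a quantity over its nominal value. Whenever $[e,A]$ is in the data, its constraint and that of $[e,B_e]$ give $c(A)\ge c(B_e)+2$. Adding the second and third comparisons yields (1). Thus the growth inequalities, the auxiliary inequalities and the test inequalities of $\mathcal T$ all hold.

Put $Q_k=\sum_{l<k}|\Delta v_l|$. We claim that
$$
\Delta v_k\ge-3Q_k. \tag{3}
$$
The auxiliary inequalities give $\Delta u\ge0$, $6\Delta a_1\ge-5\Delta u$ and $\Delta a_i\ge\Delta a_1-\Delta u$. For any other coordinate, add the test inequalities of its certificate. They are nominally tight, so we obtain a linear form that is nonnegative at $\Delta v$. Its coefficient at $k$ is a positive integer, its later coefficients vanish, and its earlier ones have absolute value at most $3$. This proves (3).

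By induction, the growth inequalities give $\Delta c_i\ge0$ for the single items. Hence $\Delta T_1\ge0=Q_1$. In cell $k$ they give
$$
c_{k1}\ge T_k,\qquad c_{k2}\ge3T_k,\qquad c_{k3}\ge9T_k,\qquad c_{k2}-c_{k1}\ge2T_k .
$$
Therefore $c_{k4}\ge11T_k+v_k$ and $T_{k+1}\ge49T_k+2v_k$. All these bounds are nominally tight. If $\Delta T_k\ge Q_k$, then (3) shows that the four weights are at least nominal, and that
$$
\Delta T_{k+1}\ge49Q_k+2\Delta v_k\ge Q_k+|\Delta v_k|=Q_{k+1}.
$$
So every core weight is at least nominal.

Let $U$ be the set of items before $\tau_j$. The first two comparisons give the nominally tight bounds
$$
\tau_j\ge c(U)+2,\qquad\tau_j'\ge c(U\setminus I_1)+c(I_2)+4 .
$$
By induction, all twin weights are at least nominal.

The examples $x^\circ$, $[1,\{\tau_1\}]$ and $[2,\{\tau_1'\}]$ give $\beta\ge W-\tau_1-\tau_1'+3$. The examples $[e,B_e]$ and the veto examples give the other two relations of (2) with "$\ge$". Consequently
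$$
\Delta\beta\ge\sum_{i\notin\{\tau_1,\tau_1'\}}\Delta c_i,\qquad
\Delta P_e\ge\Delta\beta+\Delta c(B_e),\qquad
\Delta V_i\ge\sum_e\Delta P_e-\Delta\beta .
$$
All excesses are nonnegative, so $|\theta|\ge|\theta(\xi)|$.

Each of $\tau_1,\tau_1'$ lies in some $B_e$. Hence a positive excess in an item or in $\beta$ forces one in a selector. As there are at least two selectors, a positive excess in a selector forces one in the vetoes. Thus $\theta\ne\theta(\xi)$ implies that some $V_i$ exceeds $\|\theta(\xi)\|_\infty$. ∎

We use the lemma in the following form. Choose an admissible point at which all tests are nonnegative, and let $h$ be the halfspace of its model. Then $h$ agrees with all labels in the lemma.

**(P)** Let $D\supseteq E$ be a dataset, and suppose that $\{g:z_g\in D\}$ pins $\xi$. Then the unique output of every monotone learner on $D$ is $\theta(\xi)$. Its failures are exactly the $z_g$ with $g(\xi)\le-2$.

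Indeed, (i) and (ii) show that $\theta(\xi)$ fits $D$ and identify its failures. By (iii), every other model that fits $D$ has a larger regularizer.

### B.2 Proof of Theorem 3.1

**Conventions.** Some single tests are designated *base tests*. Their inputs will belong to the starting set. A variable $\chi$ is *defined by* one or two forms $\ell$ in earlier variables if each $\chi-\ell$ is a base test. We always give $\chi$ the largest of the values of these forms. Its base tests are then nonnegative, and one of them is a certificate.

The expressions $2\chi$ and $3\chi$ abbreviate sums of $\chi$ and duplicates of it. Each duplicate is defined by $\chi$ and placed immediately after it. This keeps all coefficients in $\{-1,0,1\}$.

A variable $\alpha_l$ with values in $\{0,1\}$ has two *companions*: $\bar\alpha_l$, defined by $1-\alpha_l$, and $\tilde\alpha_l$, defined by $3\bar\alpha_l-3\alpha_l$. For a bit string $p$, put
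$$
H(\alpha,p)=\sum_{l\le|p|}(3\alpha_l+p_l\tilde\alpha_l).
$$
Its value is three times the Hamming distance between $p$ and the first $|p|$ bits of $\alpha$.

**The counter.** The variables are $\alpha_1,\dots,\alpha_n$, each followed by its duplicates and companions, and then $\kappa_1,\dots,\kappa_n$. The forms $\alpha_j$ and $\kappa_j$ are also base tests. For $1\le j\le n$ and $p\in\{0,1\}^{j-1}$, let $s(p)=p01\cdots1\in\{0,1\}^n$, and introduce the tests
$$
\begin{aligned}
\mathrm{arm}_p&=\kappa_j-2+H(\alpha,p)+3\alpha_j+\sum_{l>j}3\bar\alpha_l,\\
\mathrm{carry}_p&=\alpha_j-1-\kappa_j+H(\alpha,p).
\end{aligned}
$$
The value of $\mathrm{arm}_p$ is $\kappa_j-2+3\operatorname{dist}(\alpha,s(p))$. These tests form $2n$ families, so $m+r=O(n)$.

The map $p\mapsto s(p)$ is a bijection onto $\{0,1\}^n\setminus\{1^n\}$. List these tests as $g_1,\dots,g_N$, where $N=2(2^n-1)$, in increasing lexicographic order of $s(p)$ and with $\mathrm{arm}_p$ before $\mathrm{carry}_p$. Let $\mathcal T_t$ consist of the base tests and $g_1,\dots,g_t$. Define $\xi^t$ as follows.

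- If $g_{t+1}=\mathrm{arm}_p$, take $\alpha=s(p)$ and $\kappa=0$.
- If $g_{t+1}=\mathrm{carry}_p$, take $\alpha=s(p)$, $\kappa_{|p|+1}=2$, and all other $\kappa_i=0$. Call this state *armed*.
- If $t=N$, take $\alpha=1^n$ and $\kappa=0$.

We evaluate all tests at $\xi^t$. Write $s$ for the value of $\alpha$, and note that $\kappa_i=2$ only if $i$ is the position of the last zero of $s$.

The test $\mathrm{arm}_q$ is at least $1$ unless $s(q)=s$. In that case it is $0$ in the armed state and $-2$ otherwise. For $\mathrm{carry}_q$, with $i=|q|+1$, there are three cases.

- If $s$ does not begin with $q$, its value is at least $-3+3=0$.
- If $s$ begins with $q1$, its value is $0$. Also $s(q)<s$, so it belongs to $\mathcal T_t$.
- If $s$ begins with $q0$, then $s(q)\ge s$, so it does not belong to $\mathcal T_t$. Its value is $-3$ if the state is armed and $s=s(q)$, and $-1$ otherwise.

Thus $\xi^t$ is admissible and the tests of $\mathcal T_t$ are nonnegative. For $t<N$, the only test with value at most $-2$ is $g_{t+1}$.

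It remains to give certificates. A variable $\alpha_i$ or $\kappa_i$ of value zero has its base test. The variable $\kappa_j$ of value $2$ has $\mathrm{arm}_p$, where $s(p)=s$. If $\alpha_i=1$, let $q$ be the first $i-1$ bits of $s$. Then $\mathrm{carry}_q+\kappa_i$ is a certificate. Hence $\mathcal T_t$ pins $\xi^t$.

Take $n=\lfloor d/C_1\rfloor$ for a sufficiently large constant $C_1\ge200$, and apply Lemma B.1. Let $h$ be the halfspace of $\theta(\xi^N)$, let $D_0$ consist of $E$ and the inputs of the base tests, and put $z_t=z_{g_t}$. Part (a) follows from (P). The point $\xi^N$ is already pinned by the base tests and the $n$ tests $\mathrm{carry}_{1^{i-1}}$, which proves (b). ∎

### B.3 Proof of Theorem 3.2

Fix a dataset $\{(x_i,y_i)\}$ on the cube, and let $\theta=(w,b)$ be the output for $R=\|\theta\|_2$. We show that, for all small $\varepsilon$, the network learner computes exactly $f_\theta$ on the embedded cube. Since there are finitely many datasets, this proves the theorem.

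The optimality conditions give $\lambda_i\ge0$, supported on examples of margin $1$, with $(w,b)=\sum_i\lambda_iy_i(x_i,1)$. Put $\Lambda=1/\varepsilon$ and
$$
\phi(x)=(0,\tfrac54,x),\qquad n_\pm=(\pm\tfrac45,\tfrac35,0),\qquad t_\pm=(\mp\tfrac35,\tfrac45,0).
$$
Then $n_\pm\perp t_\pm$, $\langle n_+,n_-\rangle<0$, and $\phi(x)=\frac34n_\pm+t_\pm+(0,0,x)$. Define
$$
\omega_\pm=\Lambda n_\pm\pm\tfrac12\bigl(bt_\pm+(0,0,w)\bigr),\qquad f^*(z)=\langle\omega_+,z\rangle_+-\langle\omega_-,z\rangle_+ ,
$$
and let $\rho=\|\omega_+\|=\|\omega_-\|$. For large $\Lambda$ we have $f^*(\varepsilon n_\pm)=\pm1$. Both neurons are then active on the embedded cube, so $f^*(\phi(x))=f_\theta(x)$.

Consider
$$
G(\omega)=(\Lambda-\tfrac{3b}8)\langle n_+,\omega\rangle_+-(\Lambda+\tfrac{3b}8)\langle n_-,\omega\rangle_++\tfrac12\sum_i\lambda_iy_i\langle\phi(x_i),\omega\rangle_+ .
$$
On fixed neighborhoods of $n_\pm$ in the unit sphere, all these inner products have constant sign, and substitution gives $G(\omega)=\pm\langle\omega_\pm,\omega\rangle$. As $\Lambda\to\infty$, the function $G/\rho$ converges uniformly on the sphere to $\langle n_+,\omega\rangle_+-\langle n_-,\omega\rangle_+$. This limit has absolute value less than $1$ except at $n_\pm$. Hence, for large $\Lambda$, we have $|G(\omega)|\le\rho\|\omega\|$, with equality only on the rays through $\omega_\pm$.

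For a network $f$, the quantity $\sum_ja_jG(\omega_j)$ is a nonnegative combination of its margins on examples where $f^*$ has margin $1$. If $f$ fits the data, it follows that
$$
\frac\rho2\sum_j(a_j^2+\|\omega_j\|^2)\ge\rho\sum_j|a_j|\|\omega_j\|\ge\sum_ja_jG(\omega_j)\ge G(\omega_+)-G(\omega_-)=2\rho^2 .
$$
After rescaling its two neurons, $f^*$ attains equality. Equality forces $f(z)=A\langle\omega_+,z\rangle_+-B\langle\omega_-,z\rangle_+$ with $A+B=2$. The two added examples require $A,B\ge1$, so $f=f^*$. ∎

### B.4 Proof of Theorem 3.3

**Step 1: Simulating halfspaces of $\mathbb R^n$.** Fix $n,k\ge2$, and put $\eta=35n2^{-k}$ and $K=k+\lceil\log_2 3n\rceil$. We name coordinates by their weights and identify inputs with sets of coordinates. The coordinates are:

- $-u$;
- $P_l$ and $-N_l$, for $1\le l\le k$;
- $w^+_{i,l}$ and $w^-_{i,l}$, for $0\le i\le n$ and $0\le l\le K$.

Any further coordinates are zero in all examples. Write $w_i=w^+_{i,0}$. A *null set* is either $\{w^+_{i,l},w^-_{i,l}\}$ or, for $l\ge1$, the set $\{w^+_{i,l},w^-_{i,0},\dots,w^-_{i,l-1}\}$. The table lists $D_0$ and its consequences for any model that fits it.

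| Positive example | Negative example | Consequence |
|---|---|---|
| $\emptyset$ | $\{-u\}$ | $1\le b\le u-1$ |
| $\{P_l,-u,-N_1,\dots,-N_{l-1}\}$ | $\{P_l,-N_l\}$ | $N_l\ge u+\sum_{l'<l}N_{l'}+2$ |
| $\{w_0,-u,-N_1,\dots,-N_k\}$ | | $w_0\ge2^{k-1}u$ |
| each null set $Z$ | $Z\cup\{-u\}$ | the weight of $Z$ is in $[-u,u]$ |
| $\{w_0,w^\pm_{i,0}\}$ for $i\ge1$ | | $-2w_0\le w_i\le2w_0$ |

Associate to such a model the *point* $q=(w_1,\dots,w_n)/w_0\in[-2,2]^n$. Put $t_0=1$ and $t_l=2^{l-1}$ for $l\ge1$.

Every $z$ in the unit ball is the point of a model that fits $D_0$. Take $b=1$, $u=2$, equality in the bound on $N_l$, $P_l=N_l-2$, $w_0=u+\sum_lN_l$, and $w^\pm_{i,l}=\pm t_lz_iw_0$, where $z_0=1$. Call this halfspace *target $z$*.

For any model that fits $D_0$, induction over the null sets gives $|w^\pm_{i,l}\mp t_lw_i|\le2^{l+1}u\le4t_lu$. So for each integer $a$ with $|a|\le2^K$, a fixed set of coordinates with first index $i$ has weight within $4|a|u$ of $aw_i$.

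Given a unit vector $\nu$ and $|\tau|\le3n$, let $x(\nu,\tau)$ be the union of these sets. For $i\ge1$ take $a$ to be the integer nearest to $2^k\nu_i$, and for $i=0$ the integer nearest to $-2^k\tau$. Then
$$
\left|\frac{f_\theta(x(\nu,\tau))}{2^kw_0}-(\langle\nu,q\rangle-\tau)\right|\le(n+2)2^{-k}+\frac{16nu}{w_0}\le\eta,\qquad 2^kw_0\ge1/\eta. \tag{4}
$$

**Step 2: The evaluator.** For target $z$, let $p$ be the point of the current model. The *run for $z$* stops if $\|z-p\|<4\eta$. Otherwise put $\nu=(z-p)/\|z-p\|$ and add $x(\nu,\langle\nu,p\rangle+2\eta)$ with label $+1$.

By (4), the current model gives this input a negative score. Every model that fits $D_0$ and whose point satisfies $\langle\nu,q-p\rangle\ge4\eta$ fits the new example. This includes the target, so the input is a correctly labeled failure.

Let $\Theta$ be the finite set of the learner's outputs on realizable datasets containing $D_0$, ordered by its preference. A model $\theta\in\Theta$ with point $q$ occurs in the run for $z$ provided that every model of the run that precedes $\theta$ has a point $p$ with
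$$
\|z-p\|\ge4\eta\qquad\text{and}\qquad\langle z-p,q-p\rangle\ge4\eta\|z-p\|. \tag{5}
$$
Indeed, the run does not stop at those models, and $\theta$ fits all examples added at them. The first output that does not precede $\theta$ must therefore be $\theta$.

**Step 3: A gap.** Suppose that every run contains at most $M=\lceil(3/2)^n\rceil$ models. Put $\gamma=1/(10(M+1))$, and choose $k=O(n)$ so that $16\sqrt n\,\eta\le\gamma^2$.

Say that $\theta\in\Theta$, with point $q$, *serves* a point $o$ if $\|q-o\|\le1/5$ and the point $p$ of every earlier member of $\Theta$ satisfies $\|p-o\|\ge\|q-o\|+\gamma$. We claim that every $o$ with $\|o\|\le4/5$ is served.

Call $\theta$ a *record* if its point $q$ is closer to $o$ than all earlier points. If a record does not occur in the run for $o$, then (5), with $z=o$, fails for the point $p$ of some earlier model of that run. Whichever condition fails, we obtain
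$$
\|o-p\|-4\eta<\|o-q\|<\|o-p\| .
$$
For the second condition, this uses $\|o-q\|\ge\langle\nu,o-q\rangle=\|o-p\|-\langle\nu,q-p\rangle$.

The record distances are thus covered by $M$ intervals of length $4\eta$. The smallest is below $4\eta$, since the run stops. As $4\eta(M+1)\le1/10$, some interval $(a,a+\gamma)\subseteq[4\eta,1/5]$ contains no record distance. The first member of $\Theta$ at distance at most $a$ serves $o$.

**Step 4: Comparing volumes.** Let $\theta$ serve $o$, where $\|o\|\le4/5$, and put $z=2o-q$. Then $\|z\|\le1$, and every earlier point $p$ satisfies
$$
\langle z-p,q-p\rangle=\|p-o\|^2-\|q-o\|^2\ge\gamma^2\ge16\sqrt n\,\eta .
$$
Both $\|z-p\|$ and $\|q-p\|$ are at most $4\sqrt n$, so (5) holds. Hence $\theta$ occurs in the run for $z$.

Let $U_\theta$ be the closed set of points served by $\theta$ in the ball of radius $4/5$. These sets cover that ball. The sets $2U_\theta-q$ lie in the unit ball and have total volume at least $(8/5)^n$ times its volume. Each $z$ belongs to at most $M$ of them, so $M\ge(8/5)^n$. This is false for large $n$.

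Some run therefore has more than $(3/2)^n$ models. The construction uses $O(n^2)$ coordinates and starting examples, so we may take $n=\Theta(\sqrt d)$. ∎

### B.5 Proof of Theorem 3.4

There are at most $2^d$ rounds. Each requires the exact solution of a convex quadratic program, which takes time polynomial in its size (Kozlov et al., 1979). The problem is therefore in EXP.

**Marking programs.** A *marking program* has two banks of $2^k$ locations, all initially unmarked. A given NOR circuit maps each $s\in\{0,1\}^n$ to addresses $A_0,A_1\in\{0,1\}^k$ and bits $\sigma_0,\sigma_1$ with $\sigma_0+\sigma_1=1$. The instructions $s$ are executed in increasing order. If $\sigma_i=1$, the instruction marks location $A_i$ of bank $i$, provided that location $A_{1-i}$ of bank $1-i$ is unmarked.

Deciding whether a given location is ever marked is EXP-hard, by the usual reduction for succinct circuit evaluation (Papadimitriou, 1994, Chapter 20). The tableau of an exponential-time machine is a layered NOR circuit whose wires can be listed, layer by layer, by a polynomial-size circuit. A gate without inputs has value $1$. Store each gate in the bank given by the parity of its layer, and let a mark mean value $0$. Use one instruction per wire, and direct unused instructions to spare locations.

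**The system.** Extend the counter of Section B.2 by inserting variables just before $\kappa_1$. First insert the gates of the instruction circuit with input $\alpha$. Each is defined by $0$ and by $1$ minus the sum of its inputs. Next insert the companions of the address bits. Then insert the following variables in the order listed, each for $i=0,1$:

- $\mathrm{read}_i$, with base test $\mathrm{read}_i$;
- $\mathrm{write}_i$, defined by $0$ and $\sigma_i-\mathrm{read}_{1-i}$;
- $\mathrm{ack}_i$, with base tests $\mathrm{ack}_i$ and $2\sigma_i-\mathrm{ack}_i$;
- $\mathrm{wait}_i$, defined by $0$ and $\mathrm{write}_i-\mathrm{ack}_i$.

Add $\mathrm{wait}_0+\mathrm{wait}_1$ to every arm test, and add the two families
$$
\mathrm{mem}_{i,q}=\mathrm{read}_i+\mathrm{ack}_i-1-\mathrm{write}_i+H(A_i,q),\qquad q\in\{0,1\}^k .
$$
Regard a location as marked when its memory test is in the dataset.

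Consider a counter state and a set of marked locations. Let $i$ be the bank being written and $i'=1-i$ the bank being read. Assign values as follows.

- Set $\mathrm{read}_i=\mathrm{ack}_{i'}=0$.
- Set $\mathrm{read}_{i'}=1$ if the addressed location of bank $i'$ is marked, and $0$ otherwise. Then $\mathrm{write}_{i'}=0$ and $\mathrm{write}_i=1-\mathrm{read}_{i'}$.
- Set $\mathrm{ack}_i=1+\mathrm{write}_i$ if the addressed location of bank $i$ is marked, and $0$ otherwise.

Now $\mathrm{wait}_{i'}=0$. Also $\mathrm{wait}_i$ is $1$ if the instruction still has to place a mark, and $0$ otherwise. Call the state *pending* in the first case. We use armed states only when they are not pending.

A memory test is at least $1$ if its location is not addressed. It is $0$ if its location is addressed and marked. At an addressed unmarked location it is $-1$, except that it is $-2$ at the location of a pending mark. In a pending state the current arm test, if there is one, has value $-1$. Otherwise the analysis of the counter is unchanged.

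The point is therefore admissible, and all tests in the dataset are nonnegative. The only test of value at most $-2$ is the pending memory test if there is one, and the next counter test, if any, otherwise.

Certificates for the counter variables, the defined variables and the variables of value zero are as before. If $\mathrm{ack}_i>0$, its certificate is $\mathrm{mem}_{i,A_i}$. If $\mathrm{read}_{i'}=1$, its certificate is the sum of three vanishing tests,
$$
\mathrm{mem}_{i',A_{i'}}+(2\sigma_{i'}-\mathrm{ack}_{i'})+\mathrm{write}_{i'} .
$$
Thus the dataset pins the point.

The state with $\alpha=1^n$ and all locations marked makes every test nonnegative. Its point is computable in polynomial time, and its model gives the target after denominators are cleared. Start from $E$ and the base tests. By (P), every model has at most one failure. For each $s$ in turn, patching places the required mark, if any, and then arms and advances the counter, until the last instruction has been executed.

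Hence the input of $\mathrm{mem}_{i,q}$ is a failure in some round exactly when the program marks location $q$ of bank $i$. The system has polynomial size, so the reduction runs in polynomial time. ∎
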